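\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cW}{\mathcal W}
\newcommand{\dd}{\mathrm d}

\title{A Short Proof of Extreme Sparsity for\\ Edge-Exchangeable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Kilian's theorem that the graph frequency model with a rapidly varying rate measure generates extremely sparse networks. The original proof estimates the conditional mean of the vertex count and controls the fluctuations with concentration inequalities. We show instead that the vertex count is, up to a bounded error, a Poisson process evaluated at a random time. The theorem then follows from the strong law of large numbers and one elementary inequality. The argument gives the exact constants, and it determines the almost sure growth of the vertex count for every admissible rate measure.
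\end{abstract}

\section{Introduction}

Large networks typically contain only a small fraction of their possible edges. A growing graph with $N$ vertices is called \emph{sparse} if it has $o(N^2)$ edges, and \emph{extremely sparse} if its edge count is linear in $N$ up to a slowly varying factor. Such behaviour is hard to combine with symmetry: by the Aldous--Hoover theorem \citep{Aldous1981,Hoover1979}, a nonempty vertex-exchangeable graph is dense.

Two other symmetries do allow sparsity. One is the exchangeability of random measures used by \citet{Caron2017}. The other is \emph{edge exchangeability} \citep{Crane2016,Cai2016}. In the second framework, \citet{Cai2016} obtained polynomial sparsity rates for their \emph{graph frequency model}, and \citet{Janson2018} studied vertex and edge counts for general edge distributions.

\citet{Kilian2025} reached extreme sparsity in the Caron--Fox framework, and \citet{Kilian2026} then did so in the graph frequency model. The latter proof has three concentration steps. It applies a Chernoff bound to the edge count, Freedman's inequality to the vertex count of a truncated graph, and a second Chernoff bound, along a geometric grid, to a functional of the weights. These are combined with two-sided estimates of the conditional mean and with Karamata's theorems.

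Our contribution is a proof of the same theorem, in its sharp form, that needs none of these steps. We build the graph by pairing consecutive terms of an i.i.d.\ sequence of vertices. With finitely many exceptions, the active vertices are then the distinct terms seen so far, and these are counted by a Poisson process. The only results we quote are the strong law of large numbers and textbook properties of Poisson processes.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:sparsity} states the theorem, explains the proof and credits its ingredients. Section~\ref{sec:beta} applies it to Kilian's RapidBeta process. The complete proof is in Appendices~\ref{app:lemma} and~\ref{app:proof}.

\section{Edge-exchangeable graph sequences}
\label{sec:model}

We use the graph frequency model of \citet{Cai2016}, in the notation of \citet{Kilian2026}. Let $\nu$ be a non-atomic measure on $[0,1]$ such that
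\begin{equation}
\label{eq:standing}
\nu([0,1])=\infty,\qquad \int_0^1 w\,\nu(\dd w)<\infty,
\end{equation}
and let $\cW=\{w_1>w_2>\cdots\}$ be a Poisson process with mean measure $\nu$. Almost surely there are infinitely many weights, they all lie in $(0,1)$, and
\[
S:=\sum_i w_i,\qquad L:=\sum_{i<j}w_iw_j
\]
are positive and finite. Indeed, $\mathbb E S=\int w\,\nu(\dd w)$ and $L\le S^2/2$.

Given $\cW$, draw independent variables
\[
m^s_{ij}\sim\operatorname{Bernoulli}(w_iw_j),\qquad i<j,\quad s=1,2,\dots
\]
Step $s$ adds a copy of the edge $\{i,j\}$ whenever $m^s_{ij}=1$. The multigraph $\mathcal G_t$ consists of the edges added in the first $t$ steps, and its vertex set $\mathcal V_t$ consists of their endpoints. The steps are conditionally i.i.d., so the sequence is edge-exchangeable: permuting finitely many steps does not change its law.

\section{Extreme Sparsity}
\label{sec:sparsity}

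The vertex and edge counts are
\[
N_t=|\mathcal V_t|,\qquad N^{(e)}_t=\sum_{s=1}^t\sum_{i<j}m^s_{ij}.
\]

\begin{theorem}[\citealp{Kilian2026}, Theorem 3.1]
\label{thm:main}
Suppose that $\nu$ has a density with
\begin{equation}
\label{eq:rapid}
\nu(w)\sim c\,w^{-2}\ell(w^{-1})\qquad\text{as }w\downarrow0,
\end{equation}
where $c>0$, $\ell$ is slowly varying, and $\ell_1(x):=\int_x^\infty u^{-1}\ell(u)\,\dd u$ is finite for large $x$. If $\ell_1(x\ell_1(x))\sim\ell_1(x)$, then
\[
N^{(e)}_t=\Theta\!\left(\frac{N_t}{\ell_1(N_t)}\right)\qquad\text{a.s.}
\]
In particular, for $\ell(x)=(\log x)^a$ with $a<-1$,
\[
N^{(e)}_t=\Theta\!\left(N_t(\log N_t)^{-a-1}\right)\qquad\text{a.s.}
\]
\end{theorem}

Given $\cW$, the edge count is a sum of i.i.d.\ variables, so the difficulty lies in the vertex count. The idea is to read one i.i.d.\ sequence of vertices, with law $(w_i/S)_i$, in two ways. Read two terms at a time at rate $S^2/2$, it produces each edge $\{i,j\}$ at rate $w_iw_j$, which is almost the graph frequency model. Read one term at a time at rate $S$, it reveals the vertices at independent exponential times with rates $w_i$. Since the weights are Poisson, these times form a Poisson process, whose mean function is the Laplace exponent
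\begin{equation}
\label{eq:psi}
\psi(u):=\int_0^1(1-e^{-uw})\,\nu(\dd w).
\end{equation}
The first reading runs $S$ times as fast as the second, which leads to $N_t\sim\psi(St)$. This is Lemma~\ref{lem:main}. Hypothesis~\eqref{eq:rapid} is needed only to evaluate $\psi$.

Each ingredient has a precedent. Edges with independent endpoints appear in \citet{Caron2017}, in \citet{Crane2016}, and in the rank 1 model of \citet{Janson2018}, who also works in continuous time. The second reading is the Poissonized urn scheme of \citet{Karlin1967}. The Poisson process of discovery times underlies the size-biased representation of \citet{Perman1992}; see \citet[Section 2.3]{Lee2019}. The asymptotic form of $\psi$ is known \citep[Proposition 18]{Gnedin2007}, but we derive it directly.

The closest coupling we know is that of \citet[Theorem 14]{Eriksson2025}, who matches the vertex set with an urn scheme when the graph is eventually forever connected. As \citet{Kilian2026} notes, RapidBeta graphs fail this condition. We do not need it, because the two endpoints of an edge are separate draws. Our count of exceptional vertices uses competing exponential clocks, as does the proof of Eriksson's Theorem 9.

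One could also shorten the original proof by using Chebyshev's inequality along a subsequence, as is classical for urns \citep[Proposition 2]{Gnedin2007}; see \citet[Section 6]{Janson2018} for strong laws for graphs. That route still requires an estimate of the conditional mean, a variance bound for dependent indicators, an interpolation, and a separate limit theorem for the weights. Here neither the mean nor the variance of $N_t$ is computed, and a single Poisson process accounts for the randomness of both the weights and the draws.

\section{Beta process with rapid variation}
\label{sec:beta}

The RapidBeta process of \citet{Kilian2026}, with upper index $\alpha=1$, has density
\[
\nu(w)=\frac{\eta}{1-\tau}\int_\tau^1\frac{s}{\Gamma(1-s)}\,w^{-1-s}(1-w)^{\xi-1}\,\dd s,
\qquad \eta,\xi>0,\quad 0\le\tau<1.
\]
Setting $z=\log(1/w)$ and $s=1-v/z$ gives
\[
\nu(w)=\frac{\eta(1-w)^{\xi-1}}{(1-\tau)w^2z^2}\int_0^{(1-\tau)z}\frac{1-v/z}{\Gamma(1+v/z)}\,ve^{-v}\,\dd v.
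\]
By dominated convergence, the last integral tends to $1$ as $w\downarrow0$. So \eqref{eq:rapid} holds with $c=\eta/(1-\tau)$ and $\ell(x)=(\log x)^{-2}$. The density is integrable away from $0$, so \eqref{eq:standing} holds as well. The sharp form of the theorem (Theorem~\ref{thm:sharp}) now gives
\[
N_t\sim\frac{\eta S}{1-\tau}\,\frac{t}{\log t},\qquad
N^{(e)}_t\sim\frac{(1-\tau)L}{\eta S}\,N_t\log N_t\qquad\text{a.s.}
\]

\section{Conclusion}

For every rate measure satisfying \eqref{eq:standing}, the graph frequency model has $N_t^{(e)}\sim Lt$ and $N_t\sim\psi(St)$ almost surely. Extreme sparsity is the case in which $\psi$ is linear up to a slowly varying factor.

The polynomial regime follows from the same two relations. If $\nu([x,1])\sim x^{-\alpha}\ell(1/x)$ with $0<\alpha<1$, then $\psi(t)\sim\Gamma(1-\alpha)t^\alpha\ell(t)$ by Karamata's Tauberian theorem \citep[see][Proposition 17]{Gnedin2007}. Hence $N_t\sim\Gamma(1-\alpha)S^\alpha t^\alpha\ell(t)$, which recovers the multigraph rates in Theorem 5.3 of \citet{Cai2016} and identifies their constants.

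\begin{thebibliography}{99}

\bibitem[Aldous(1981)]{Aldous1981}
D.~J. Aldous. Representations for partially exchangeable arrays of random variables. \emph{Journal of Multivariate Analysis}, 11(4):581--598, 1981.

\bibitem[Cai et~al.(2016)]{Cai2016}
D.~Cai, T.~Campbell, and T.~Broderick. Edge-exchangeable graphs and sparsity. In \emph{Advances in Neural Information Processing Systems}, volume 29, 2016.

\bibitem[Caron and Fox(2017)]{Caron2017}
F.~Caron and E.~Fox. Sparse graphs using exchangeable random measures. \emph{Journal of the Royal Statistical Society, Series B}, 79:1295--1366, 2017.

\bibitem[Crane and Dempsey(2016)]{Crane2016}
H.~Crane and W.~Dempsey. Edge exchangeable models for network data. arXiv:1603.04571, 2016.

\bibitem[Eriksson(2025)]{Eriksson2025}
E.~Eriksson. Edge exchangeable graphs: connectedness, Gaussianity and completeness. arXiv:2501.09511, 2025.

\bibitem[Gnedin et~al.(2007)]{Gnedin2007}
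A.~Gnedin, B.~Hansen, and J.~Pitman. Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. \emph{Probability Surveys}, 4:146--171, 2007.

\bibitem[Hoover(1979)]{Hoover1979}
D.~N. Hoover. Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study, Princeton, 1979.

\bibitem[Janson(2018)]{Janson2018}
S.~Janson. On edge exchangeable random graphs. \emph{Journal of Statistical Physics}, 173:448--484, 2018.

\bibitem[Karlin(1967)]{Karlin1967}
S.~Karlin. Central limit theorems for certain infinite urn schemes. \emph{Journal of Mathematics and Mechanics}, 17:373--401, 1967.

\bibitem[Kilian(2026)]{Kilian2026}
V.~Kilian. A generative model for extremely sparse edge-exchangeable networks. arXiv:2606.22105, 2026.

\bibitem[Kilian et~al.(2025)]{Kilian2025}
V.~Kilian, B.~Guedj, and F.~Caron. Rapidly varying completely random measures for modeling extremely sparse networks. arXiv:2505.13206, 2025.

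\bibitem[Kingman(1993)]{Kingman1993}
J.~F.~C. Kingman. \emph{Poisson Processes}. Oxford University Press, 1993.

\bibitem[Lee et~al.(2019)]{Lee2019}
J.~Lee, X.~Miscouridou, and F.~Caron. A unified construction for series representations and finite approximations of completely random measures. arXiv:1905.10733, 2019.

\bibitem[Perman et~al.(1992)]{Perman1992}
M.~Perman, J.~Pitman, and M.~Yor. Size-biased sampling of Poisson point processes and excursions. \emph{Probability Theory and Related Fields}, 92:21--39, 1992.

\end{thebibliography}

\appendix

\section{Asymptotic notation}

We write $f\sim g$ if $f/g\to1$, $f=o(g)$ if $f/g\to0$, and $f=\Theta(g)$ if $f/g$ eventually lies between two positive constants. For random quantities these relations are pathwise, so the constants may be random, as in \citet{Kilian2026}. A positive measurable function $\ell$ is \emph{slowly varying} if $\ell(bx)\sim\ell(x)$ as $x\to\infty$ for each $b>0$.

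\section{Main lemma}
\label{app:lemma}

By \eqref{eq:standing}, the function $\psi$ in \eqref{eq:psi} is finite, continuous, concave and strictly increasing, with $\psi(0)=0$ and $\psi(\infty)=\infty$. The standard Poisson facts (P1)--(P3) used below are stated in Appendix~\ref{app:background}.

\begin{lemma}
\label{lem:main}
For every non-atomic $\nu$ satisfying \eqref{eq:standing}, we have $N_t\sim\psi(St)$ almost surely.
\end{lemma}

\begin{proof}
The claim depends only on the joint law of $\cW$ and $(m^s_{ij})$, so we may choose how to construct the graph. Given $\cW$, let $X_1,X_2,\dots$ be i.i.d.\ with $\mathbb P(X_n=i\mid\cW)=w_i/S$. Let $K_n$ be the number of distinct values among $X_1,\dots,X_n$. The first two steps are conditional on $\cW$.

\paragraph{Construction of the graph.}
Let $(R_t)$ be an independent Poisson process of rate $S^2/2$. At its $k$th point, the pair $\{X_{2k-1},X_{2k}\}$ receives an \emph{ordinary} arrival. By (P1), different pairs receive independent Poisson processes of arrivals, with rate $w_iw_j$ for $\{i,j\}$, $i\ne j$, and rate $w_i^2/2$ for the loop at $i$. Independently, give each pair $\{i,j\}$, $i\neq j$, a Poisson process of \emph{extra} arrivals with rate
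\[
r_{ij}:=-\log(1-w_iw_j)-w_iw_j\ge0.
\]
For $i<j$, let $m^s_{ij}$ indicate that $\{i,j\}$ has an arrival of either kind in $(s-1,s]$. These indicators are independent, with means $1-e^{-w_iw_j-r_{ij}}=w_iw_j$. They therefore define the model of Section~\ref{sec:model}.

\paragraph{Exceptional vertices.}
Call $i$ \emph{exceptional} if $w_i>1/2$, or if the first arrival involving $i$ is a loop or an extra arrival. Suppose $w_i\le1/2$. Since $-\log(1-x)-x\le x^2$ on $[0,1/2]$, loops and extra arrivals involve $i$ at total rate
\[
\frac{w_i^2}{2}+\sum_{j\ne i}r_{ij}\le\frac{w_i^2}2+w_i^2\sum_jw_j^2\le\Big(\frac12+S\Big)w_i^2.
\]
Ordinary arrivals involve $i$ at rate $w_i(S-w_i)+w_i^2/2\ge Sw_i/2$. By (P1), $i$ is exceptional with probability at most $(2+1/S)w_i$. These bounds are summable, and only finitely many weights exceed $1/2$. So the number $B$ of exceptional vertices is almost surely finite.

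A vertex belongs to $\mathcal V_t$ exactly when it has had a non-loop arrival by time $t$. It belongs to $\{X_1,\dots,X_{2R_t}\}$ exactly when it has had an ordinary arrival by time $t$. For a non-exceptional vertex the first arrival is both ordinary and a non-loop, so the two conditions agree. Hence
\begin{equation}
\label{eq:coupling}
|N_t-K_{2R_t}|\le B\qquad\text{for all }t=1,2,\dots
\end{equation}

\paragraph{Distinct values.}
Given $\cW$, let $\sigma_1<\sigma_2<\cdots$ be the points of a further independent Poisson process of rate $S$. Put $\sigma_0=0$ and
\[
T_i:=\min\{\sigma_n:X_n=i\},\qquad Z(u):=\#\{i:T_i\le u\},
\]
so that $K_n=Z(\sigma_n)$. By (P1), given $\cW$ the times $T_i$ are independent and exponential with rates $w_i$.

Now remove the conditioning. By (P2), $\{(w_i,T_i)\}$ is a Poisson process with mean measure $\nu(\dd w)\,we^{-wu}\,\dd u$. Thus $Z$ is a Poisson counting process with mean function $\psi$, and (P3) gives $Z(u)\sim\psi(u)$ almost surely.

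The strong law, applied given $\cW$, also yields $R_t\sim S^2t/2$ and $\sigma_n\sim n/S$ almost surely. So $U_t:=\sigma_{2R_t}\sim St$. On the intersection of these almost sure events,
\[
K_{2R_t}=Z(U_t)\sim\psi(U_t)\sim\psi(St).
\]
This step is pathwise and needs no independence between $Z$ and $U_t$. The last equivalence holds because $\psi$ is increasing and concave with $\psi(0)=0$, so that $\psi(U_t)/\psi(St)$ lies between $1$ and $U_t/(St)$. Since $\psi(St)\to\infty$, the lemma follows from \eqref{eq:coupling}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

The next statement contains Theorem~\ref{thm:main}, as well as the sharper version in the appendix of \citet{Kilian2026}. Put $\phi(x):=x\ell_1(x)$. We write $\phi^{-1}$ for any asymptotic inverse, meaning that $\phi^{-1}(y)\to\infty$ and $\phi(\phi^{-1}(y))\sim y$ as $y\to\infty$.

\begin{theorem}
\label{thm:sharp}
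Suppose that \eqref{eq:rapid} holds, with $c>0$, $\ell$ slowly varying and $\ell_1(x)$ finite for large $x$. Then, almost surely,
\[
N^{(e)}_t\sim Lt,\qquad N_t\sim cS\,t\ell_1(t),\qquad N^{(e)}_t\sim\frac{L}{cS}\,\phi^{-1}(N_t).
\]
If also $\ell_1(x\ell_1(x))\sim\ell_1(x)$, then
\begin{equation}
\label{eq:sparse}
N^{(e)}_t\sim\frac{L}{cS}\,\frac{N_t}{\ell_1(N_t)}\qquad\text{a.s.}
\end{equation}
In particular, for $\ell(x)=(\log x)^a$ with $a<-1$,
\begin{equation}
\label{eq:log}
N^{(e)}_t\sim\frac{(-a-1)L}{cS}\,N_t(\log N_t)^{-a-1}\qquad\text{a.s.}
\end{equation}
\end{theorem}

\begin{proof}
We first evaluate $\psi$ and then read off the counts.

\paragraph{Preliminary.}
For $b>0$ we have $\ell_1(bx)=\int_x^\infty u^{-1}\ell(bu)\,\dd u\sim\ell_1(x)$. Since $\ell_1$ is decreasing, it follows that
\begin{equation}
\label{eq:slow}
\ell_1(y)\sim\ell_1(x)\qquad\text{whenever }x\to\infty\text{ and }y=\Theta(x).
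\end{equation}

For $x\ge0$ and $q=1-e^{-x}$,
\[
\big|q-x\mathbf 1_{x\le1}\big|\le2q^2=4(1-e^{-x})-2(1-e^{-2x}).
\]
Indeed, if $x\le1$ then $0\le x-q\le x^2/2$ and $x\le2q$, while if $x>1$ then $q>1/2$. Taking $x=tw$ and integrating against $\nu$ gives
\begin{equation}
\label{eq:doubling}
\Big|\psi(t)-t\int_0^{1/t}w\,\nu(w)\,\dd w\Big|\le2\big(2\psi(t)-\psi(2t)\big).
\end{equation}
Fix $\delta\in(0,1)$. By \eqref{eq:rapid}, $\nu(w/2)\sim4\nu(w)$, so there is $\varepsilon\in(0,1)$ with $\frac12\nu(w/2)\ge(2-\delta)\nu(w)$ on $(0,\varepsilon]$. A change of variables then gives
\[
\psi(2t)\ge\int_0^\varepsilon(1-e^{-tw})\,\tfrac12\nu(w/2)\,\dd w\ge(2-\delta)\big(\psi(t)-\nu([\varepsilon,1])\big).
\]
Here $\nu([\varepsilon,1])$ is finite, $\psi(t)\to\infty$, and $\delta$ is arbitrary. So the right side of \eqref{eq:doubling} is $o(\psi(t))$, and
\begin{equation}
\label{eq:psiasymp}
\psi(t)\sim t\int_0^{1/t}w\,\nu(w)\,\dd w\sim ct\int_0^{1/t}w^{-1}\ell(w^{-1})\,\dd w=c\,t\ell_1(t).
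\end{equation}

\paragraph{Edge count.}
Given $\cW$, the numbers of edges added at successive steps are i.i.d.\ with finite mean $L$. The strong law gives $N^{(e)}_t\sim Lt$ almost surely.

\paragraph{Vertex count.}
By Lemma~\ref{lem:main}, \eqref{eq:psiasymp} and \eqref{eq:slow}, we have $N_t\sim\psi(St)\sim cS\,t\ell_1(t)$ almost surely.

\paragraph{Sparsity results.}
Fix an outcome for which both counts have these asymptotics. By \eqref{eq:psiasymp}, $\phi(t)=t\ell_1(t)\to\infty$. If $\ell_1(x\ell_1(x))\sim\ell_1(x)$, then \eqref{eq:slow} gives
\[
\ell_1(N_t)\sim\ell_1(t\ell_1(t))\sim\ell_1(t).
\]
Hence $N_t/\ell_1(N_t)\sim cSt$, which proves \eqref{eq:sparse}. For $\ell(x)=(\log x)^a$ we have $\ell_1(x)=(\log x)^{a+1}/(-a-1)$. Then $\log(x\ell_1(x))\sim\log x$, so the additional hypothesis holds and \eqref{eq:log} follows.

It remains to treat $\phi^{-1}$, which exists because $\phi$ is continuous and tends to infinity. By \eqref{eq:psiasymp} and \eqref{eq:slow},
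\[
\psi(\phi^{-1}(N_t))\sim cN_t\sim cS\,\psi(t),\qquad\text{and}\qquad\psi(bt)\sim b\,\psi(t)\quad\text{for each }b>0.
\]
Since $\psi$ is increasing, for any $0<b<cS<b'$ we eventually have $bt<\phi^{-1}(N_t)<b't$. Thus $\phi^{-1}(N_t)\sim cSt\sim(cS/L)N_t^{(e)}$.
\end{proof}

\section{Background on Poisson processes}
\label{app:background}

Besides the strong law for i.i.d.\ integrable variables, the proof uses the following facts \citep[Chapters 2, 4 and 5]{Kingman1993}.

\begin{description}
\item[(P1) Colouring and superposition.] Give the points of a Poisson process of rate $\lambda$ on $(0,\infty)$ i.i.d.\ colours from a countable set, independently of the process, with probabilities $p_k$. Then the colour classes are independent Poisson processes with rates $\lambda p_k$. Conversely, the union of independent Poisson processes with rates $\lambda_k$, where $0<\lambda=\sum_k\lambda_k<\infty$, is a Poisson process of rate $\lambda$. Its first point comes from process $k$ with probability $\lambda_k/\lambda$.

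\item[(P2) Marking.] Let $\{w_i\}$ be a Poisson process with mean measure $\nu$, and let $Q$ be a probability kernel. Suppose that, given the process, the marks $T_i$ are independent with laws $Q(w_i,\cdot)$. Then $\{(w_i,T_i)\}$ is a Poisson process with mean measure $\nu(\dd w)\,Q(w,\dd u)$.

\item[(P3) Strong law.] A Poisson counting process $\Pi$ of rate $\lambda>0$ satisfies $\Pi(u)\sim\lambda u$ almost surely. If $Z$ is a Poisson counting process whose mean function $\psi$ is an increasing bijection of $[0,\infty)$, then $Z\circ\psi^{-1}$ is a Poisson counting process of rate $1$. Hence $Z(u)\sim\psi(u)$ almost surely.
\end{description}

\end{document}
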